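# How Close to Learnable Is a Prediction Game with Small Regret?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piccolboni and Schindelhauer showed that a finite prediction game either admits sublinear regret, in which case we call it learnable, or forces regret $\Omega(T)$. We determine how large a constant can be guaranteed in the second case. Let the losses lie in $[0,1]$, and let $D$ be the entrywise distance from the loss matrix to the learnable ones with the same feedback. With $K$ actions and $R$ outcomes, every algorithm has worst-case expected regret
$$\Omega\left(\frac{D^2\,T}{\min\{K,\ \max\{R,\,1/D\}\}}\right)$$
at every horizon $T$. For all $K\ge2$, $R\ge3$ and all small distances, examples match this bound up to an absolute constant as $T\to\infty$.

We also solve the problem for each feedback matrix $F$ separately, when any number of actions may share a feedback column. Suppose that $F$ reveals something but does not identify the outcome distribution. For small $d$, the least long-run regret per round among games at distance at least $d$ is then $\min\{d^3,\ d^2/\kappa_F(d)\}$, up to rescaling $d$ by absolute constants. Here $\kappa_F$ is the value of an explicit covering program.

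## 1 Introduction

Consider a sender who must choose a transmission rate and who learns only whether the link was congested. If every bandwidth level can be probed, the sender can do asymptotically as well as the best fixed rate, whatever the costs are. If the rates form a coarser grid than the levels, this may be impossible. Suppose, however, that some protocol comes very close to the best fixed rate. Does it follow that a small change of the costs would make the problem exactly solvable?

This question concerns the main theorem of Piccolboni and Schindelhauer [PS00], who introduced prediction games with arbitrary feedback and loss in order to study such a link. After preprocessing the feedback and loss matrices, they arrive at a linear system $F'G=L'$. If it has a solution, their algorithm has regret $O(T^{3/4}(\ln T)^{1/2})$. If it has none, two indistinguishable outcome distributions force regret $\Omega(T)$.

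The first half of this dichotomy has been sharpened completely in terms of $T$. The exponent was lowered to $2/3$ in [CBLS06], and the classification of [BFP+14, LS19] shows that the possible rates are $0$, $T^{1/2}$, $T^{2/3}$ and $T$. In these works the constant in $\Omega(T)$ depends on the game and is not compared with how badly the linear condition fails. Another line of research treats unlearnable games by weakening the benchmark [Rus99, Lat22]. We keep the original benchmark.

Closest to our question, besides [PS00], is Perchet's approachability theorem [Per11]. It expresses the limiting regret per round as a minimax value, but does not say whether a small value puts the game near a learnable one. We know of no earlier explicit bound of this kind.

We measure the failure of the linear condition by the distance $D$, in the largest entry, to a learnable loss matrix. The long-run regret per round is at most $2D$. We find the optimal inequality in the other direction for losses in $[0,1]$ (Theorems 1 and 3). In particular, if some algorithm has worst-case expected regret at most $\varepsilon T$ at a single horizon, then
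$$D=O\big(\varepsilon^{1/3}+\sqrt{R\varepsilon}\,\big)\qquad\text{and}\qquad D=O\big(\sqrt{K\varepsilon}\,\big).$$
None of the three terms can be improved in general. Thus the dichotomy has no stability bound free of the dimensions: there are games with arbitrarily small regret per round that stay a constant distance from every learnable game.

Theorem 2 gives the answer for each feedback matrix, provided that its columns may be replicated, as they are in [PS00]. For every fixed feedback strictly between none and complete, the exponent as $D\to0$ is exactly $3$. The number of outcomes is replaced by a quantity $\kappa_F$, which measures how many disjoint events the feedback hides.

We borrow three devices from [PS00]: the two-point adversary, the subtraction of a reference column, and the raising of the losses of discarded actions. The main new step is a fixed-point argument. It perturbs an outcome distribution in the very direction in which the best reply to the perturbed distribution is least observable. We also use Auerbach bases, known in online learning as barycentric spanners [AK08]. The quantity $\kappa_F$ is a truncated form of the total sensitivity of [LS10], and its two roles below resemble the alternative of [KP62] between uniformly integrable and almost disjoint families.

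Section 2 fixes the notation. Section 3 proves the basic inequalities and shows how to repair a game. Section 4 constructs the examples, and Section 5 proves the matching lower bound. Section 6 lists what remains open.

## 2 The Model

A game is a pair $(F,L)$ of $R\times K$ matrices. In round $t$ the adversary picks an outcome $y_t\in[R]$, knowing the past, and the player picks an action $g_t\in[K]$, possibly at random. The player loses $L_{y_t,g_t}$ and sees only $F_{y_t,g_t}$. Put
$$\mathrm{Reg}_T=\inf_{\text{player}}\ \sup_{\text{adversary}}\ \mathbf E\Big[\sum_{t=1}^T L_{y_t,g_t}-\min_j\sum_{t=1}^T L_{y_t,j}\Big],\qquad \varrho=\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{T}.$$
The game is *learnable* if $\varrho=0$. We assume that $L$ has entries in $[0,1]$ and define
$$D=\inf\Big\{\max_{y,j}|L_{y,j}-\tilde L_{y,j}|\ :\ \tilde L\in\mathbb R^{R\times K},\ (F,\tilde L)\text{ is learnable}\Big\}.$$
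Constant matrices are learnable, so $D\le1/2$. Playing as if the losses were $\tilde L$ shows that $\varrho\le2D$. Requiring $\tilde L$ to have entries in $[0,1]$ would at most double $D$, since a matrix $\tilde L$ at distance $d$ can be replaced by $(\tilde L+d)/(1+2d)$.

**Feedback.** Let $\Delta$ be the set of probability vectors on $[R]$. For a vector $z$ we write $z(S)=\sum_{y\in S}z_y$, and $|z|$ is the vector of absolute values. Juxtaposition of two vectors denotes their inner product, and inequalities between vectors are entrywise.

Let $V$ be the span of the indicator vectors of all sets $\{y:F_{y,j}=f\}$. This is the column span of the matrix $F'$ of [PS00], and it contains the constant vectors. Put
$$N=V^\perp,\qquad B=\{n\in N:\|n\|_1\le1\}.$$
Two distributions give the same law of feedback under every action exactly when their difference lies in $N$. The *fiber* of $q\in\Delta$ is $(q+N)\cap\Delta$.

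We call $F$ *complete* if $N=\{0\}$, *blind* if $V$ contains only constants, and *partial* otherwise. A *replication* of $F$ is a matrix with the same set of columns, each repeated any positive number of times. It has the same $V$ and $N$.

The duality of $\ell_1$ and $\ell_\infty$ gives the seminorm
$$\|h\|_F:=\min_{g\in V}\|h-g\|_\infty=\max_{n\in B}\,nh .$$
For $S\subseteq[R]$ let $\beta(S)=\|\mathbf 1_S\|_F$. This is the least worst-case bias of a linear estimate of the probability of $S$. For $\theta>0$ define
$$\kappa_F(\theta)=\min\big\{\|w\|_1\ :\ w\ge0,\ \ w(S)\ge\beta(S)-\theta\ \text{ for all }S\subseteq[R]\big\}.\tag{1}$$
This function is non-increasing in $\theta$. Since $\beta$ is subadditive on disjoint sets and at most $1/2$,
$$\kappa_F(\theta)\le\sum_y\beta(\{y\})\le R/2.\tag{2}$$

**Loss.** Let $L_j$ be the $j$th column of $L$. We identify a *mixed action* with its loss vector $v$, a convex combination of the columns. For $z\ge0$ put
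$$\varphi(z)=\min_j zL_j,\qquad \mathrm{ex}(v,z)=zv-\varphi(z)=\max_j z(v-L_j).$$
We call $\mathrm{ex}(v,z)$ the *excess* of $v$ at $z$, and say that $v$ is *optimal at $z$* if the excess is zero. As a function of $z$, the excess is convex, positively homogeneous and $1$-Lipschitz in the $\ell_1$ norm. Finally, let
$$\tau=\max\Big\{\varphi(q)-\frac{\varphi(q+n)+\varphi(q-n)}2\ :\ q\in\Delta,\ n\in N,\ |n|\le q\Big\}\ \ge0 .$$

All our statements about the repeated game pass through two known facts.

**Lemma 1**

*(a) $\mathrm{Reg}_T\ge\tau T$ for every $T$.*

*(b) If every fiber has a mixed action whose excess is at most $\varepsilon$ throughout that fiber, then $\varrho\le\varepsilon$.*

**Proof:** (a) We use the adversary of [PS00]. Let $q,n$ attain $\tau$. Draw a fair sign $\sigma$, and then draw the outcomes independently from $q+\sigma n$. The law of the player's actions does not depend on $\sigma$, and given $\sigma$ the outcome $y_t$ is independent of $g_t$. The player's expected loss is therefore at least $T\varphi(q)$. Given $\sigma$, the expected loss of the best action in hindsight is at most $T\varphi(q+\sigma n)$.

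(b) Perchet's theorem [Per11], restated as equation (5) of [MPS13], concerns finite games with vector payoffs. It says that a closed convex set $C$ is approachable if and only if every fiber has a mixed action whose expected payoff lies in $C$ against all distributions in that fiber. Approachable means that for each $\varepsilon'>0$ there are a strategy and a time $T_0$ such that, against every adversary, with probability at least $1-\varepsilon'$ the average payoff is within $\varepsilon'$ of $C$ at all times $T\ge T_0$. Apply this to the payoff $(L_{y,g}-L_{y,j})_{j\in[K]}$ and the set $C=(-\infty,\varepsilon]^K$. ■

## 3 The Basic Inequalities

We think of $nv$ as the slope of the action $v$ in the invisible direction $n$. When $\tau$ is small, two good actions have similar slopes wherever there is room to move along $n$.

**Lemma 2** *Let $n\in N$, $s>0$ and $z\ge s|n|$. For all mixed actions $v,v'$,*
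$$s\,|n(v-v')|\le2\tau\|z\|_1+\mathrm{ex}(v,z)+\mathrm{ex}(v',z).$$

**Proof:** By homogeneity and the definition of $\tau$,
$$\begin{aligned}2\tau\|z\|_1&\ge2\varphi(z)-\varphi(z+sn)-\varphi(z-sn)\\&\ge2\varphi(z)-(z+sn)v'-(z-sn)v\\&=s\,n(v-v')-\mathrm{ex}(v,z)-\mathrm{ex}(v',z).\end{aligned}$$
The same holds with $v$ and $v'$ exchanged. ■

**Lemma 3** *Let $n\in N$ and $s>0$, and let $z,z'\ge s|n|$ have $\ell_1$ norm at most $1$. Let $v$ be optimal at $z$ and $v'$ optimal at $z'$. For every integer $t\ge1$,*
$$s\,|n(v-v')|\le\min\Big\{2\tau t+\frac{\|z-z'\|_1}t,\ 4K\tau\Big\}.$$
*In particular, if $\tau\le s$ and $\|z-z'\|_1\le4s$, then*
$$|n(v-v')|\le\min\big\{8\sqrt{\tau/s},\ 4K\tau/s\big\}.\tag{3}$$

**Proof:** Put $z_i=z+\frac it(z'-z)$ and choose $v_i$ optimal at $z_i$, with $v_0=v$ and $v_t=v'$. Since $z_{i+1}(v_{i+1}-v_i)\le0$, Lemma 2 at $z_i$ gives
$$s|n(v_i-v_{i+1})|\le2\tau+z_i(v_{i+1}-v_i)\le2\tau+\tfrac1t(z-z')(v_{i+1}-v_i).$$
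The last terms telescope when summed over $i$, and $\|v'-v\|_\infty\le1$. This proves the first bound.

On the segment from $z$ to $z'$, the function $\varphi$ has at most $K$ linear pieces. For each piece choose a column that is optimal on all of it. List these columns in order, with $v$ before them and $v'$ after them. Any two consecutive members of the list are optimal at a common point of the segment. By Lemma 2, each of the at most $K+1\le 2K$ steps contributes at most $2\tau$. This proves the second bound.

For (3) take $t=\lceil\sqrt{s/\tau}\,\rceil\le2\sqrt{s/\tau}$, or let $t\to\infty$ if $\tau=0$. ■

The case $\tau=0$ is the criterion of [PS00]. We include a proof of the form that we need.

**Lemma 4** *A game with real losses is learnable if and only if some set $A$ of actions contains an optimal action at every $q\in\Delta$ and satisfies $L_i-L_j\in V$ for all $i,j\in A$.*

**Proof:** An increasing affine change of the losses puts them in $[0,1]$ and affects neither property.

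If $A$ exists, the comparison between two of its actions is constant on each fiber. So one action is optimal on the whole fiber, and Lemma 1(b) applies with $\varepsilon=0$.

Conversely, a learnable game has $\tau=0$. Let $A$ consist of the actions that are optimal at some strictly positive $q\in\Delta$. By continuity, $A$ contains an optimal action at every $q\in\Delta$. For $i,j\in A$ and $n\in N$, apply Lemma 3 with $s$ small enough. It gives $n(L_i-L_j)=0$. ■

It is tempting to measure the failure of this criterion by $\|L_i-L_j\|_F$ over all actions that are somewhere uniquely optimal. No lower bound on the regret can be based on that measure. Let $\mathbf 1_E\in V$ be non-constant and let $S\subseteq E$. Each of the two columns $\varepsilon\mathbf 1_{E^c}$ and $\frac12(\mathbf 1_E+\mathbf 1_S)$ is somewhere uniquely optimal, and their difference has seminorm $\beta(S)/2$. Yet the first has excess at most $\varepsilon$ everywhere. One must be allowed to discard actions of little use, and the distance $D$ accounts for this.

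**Lemma 5**

*(a) Let $x\in\mathbb R^R$. Suppose that for every $q\in\Delta$ some action $j$ has $\mathrm{ex}(L_j,q)\le\varepsilon$ and $\|L_j-x\|_F\le\delta$. Then $D\le\delta+\varepsilon$.*

*(b) If $D<d$, there is a set $A$ of actions such that $\|L_i-L_j\|_F<2d$ for all $i,j\in A$, and at every $q\in\Delta$ some action of $A$ has excess less than $2d$.*

**Proof:** (a) Let $A=\{j:\|L_j-x\|_F\le\delta\}$. For $j\in A$ choose $\tilde L_j\in x+V$ with $\|\tilde L_j-L_j\|_\infty\le\delta$. For $j\notin A$ obtain $\tilde L_j$ by adding $\delta+\varepsilon$ to every entry of $L_j$. For $q\in\Delta$ and $i\notin A$,
$$\min_{j\in A}q\tilde L_j\le\varphi(q)+\varepsilon+\delta\le q\tilde L_i .$$
Hence $(F,\tilde L)$ is learnable by Lemma 4.

(b) Take a learnable $\tilde L$ at distance less than $d$, and the set $A$ that Lemma 4 provides for it. Both claims follow from the triangle inequality. ■

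Figure 1 turns this lemma into a preprocessing step that solves polynomially many linear programs. Its output is learnable by part (a). By part (b), some pair $(i,\delta)$ in the loop has $\delta\le2D$ and $\varepsilon\le2D$, so the output is within $4D$ of $L$.

```
The Repair Algorithm
input F, L
begin
  for each action i and each δ in { ‖L_j − L_i‖_F : j in [K] } do
    A := { j : ‖L_j − L_i‖_F ≤ δ }
    ε := max over l in [K] and q in Δ of  min over j in A of  q(L_j − L_l)
  od
  choose the pair (i, δ) with the least δ + ε
  output the matrix built in the proof of Lemma 5(a), with x = L_i
end
```

Figure 1: The repair algorithm.

## 4 Examples and Limits

We now build games that are far from learnable and still have small regret. Until Proposition 1, $F$ is any partial feedback matrix and $0<d\le1/256$. Since $F$ is not blind, there is a set $E$ with $\emptyset\ne E\ne[R]$ and $\mathbf 1_E\in V$. Its complement has the same properties, and $q(E)$ is constant on fibers.

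We describe each game by its list of loss columns. Any such list can be paired with a replication of $F$, repeating a loss column if the list is too short. The proofs do not depend on the pairing.

In both constructions the hidden information matters only when $E$ is rare. In the first, the unobservable part of the loss also grows in small steps along a ladder of actions.

**Lemma 6** *For every integer $1\le m\le1/(256d)$ there is a list of $m+1$ loss columns in $[0,1]^R$ with $D\ge d$ and $\varrho\le1024\,d^2/m$.*

**Proof:** Take $n\in N$ with $\|n\|_1=1$. Exchanging $E$ and $E^c$ if necessary, assume that $\sum_{y\in E}|n_y|\ge1/2$. Since $n(E)=0$, the set $S=\{y\in E:n_y>0\}$ has $\beta(S)\ge n(S)\ge1/4$. For $a\in\{0,\frac1m,\dots,1\}$ define
$$L_a=8d(1-a)^2\,\mathbf 1_{E^c}+\frac a2\,\mathbf 1_E+32d\,a\,\mathbf 1_S .$$

Suppose that $D<d$, and take $A$ from Lemma 5(b). Testing at an outcome outside $E$ gives an $a\in A$ with $8d(1-a)^2<2d$, so $a>1/2$. Testing at an outcome in $E$ gives an $a'\in A$ with $a'/2<2d$, so $a'<1/4$. Then
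$$\|L_a-L_{a'}\|_F=32d\,(a-a')\,\beta(S)>2d,$$
a contradiction. Hence $D\ge d$.

Now fix a fiber, on which $q(E)=p$. On this fiber
$$qL_a=f(a)+32d\,a\,q(S),\qquad f(a)=8d(1-p)(1-a)^2+ap/2 .$$
If $p\ge32d$, then $f$ is non-decreasing on $[0,1]$, and $a=0$ is optimal on the whole fiber.

If $p<32d$, play a grid point $a_0$ that minimizes $f$. No larger grid point is better anywhere on the fiber. Consider a smaller grid point $a=a_0-i/m$. The leading coefficient of $f$ is at least $4d$, and $f(a_0-1/m)\ge f(a_0)$. Summing second differences gives $f(a)-f(a_0)\ge4d\,i(i-1)/m^2$. Using $q(S)\le32d$ and $1/m\ge256d$, we get
$$q(L_{a_0}-L_a)\le\frac{1024d^2\,i}m-\frac{4d\,i(i-1)}{m^2}\le\frac{1024d^2}m\,i(2-i)\le\frac{1024d^2}m .$$
Lemma 1(b) completes the proof. ■

In the second construction every action but one carries a hidden risk. The risks sit on different events, so the player can spread them by randomizing.

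**Lemma 7** *Let $S_1,\dots,S_M\subseteq E$ satisfy $\beta(S_j)\ge4d$, and let $\lambda_1,\dots,\lambda_M>0$ satisfy $\sum_j\lambda_j\mathbf 1_{S_j}\le\mathbf 1_E$. Put $W=\sum_j\lambda_j\beta(S_j)$. There is a list of $M+1$ loss columns in $[0,1]^R$ with $D\ge d$ and $\varrho\le8d^2/W$.*

**Proof:** Define
$$L_0=2d\,\mathbf 1_{E^c},\qquad L_j=\frac12\mathbf 1_E+\frac{2d}{\beta(S_j)}\mathbf 1_{S_j}\quad(1\le j\le M).$$
Suppose that $D<d$, and take $A$ from Lemma 5(b). Testing outside $E$ shows that $A$ contains some $j\ge1$. Testing inside $E$ shows that it contains $0$. But $\|L_j-L_0\|_F=2d$, a contradiction.

Fix a fiber with $q(E)=p$. If $p/2\ge2d(1-p)$, action $0$ is optimal on the whole fiber. Otherwise $p<4d$, and $\varphi\ge p/2$ on the fiber. In this case play $j\ge1$ with probability $\lambda_j\beta(S_j)/W$. The resulting loss vector is at most $(\frac12+\frac{2d}W)\mathbf 1_E$, so its excess is at most $2dp/W\le8d^2/W$. Now apply Lemma 1(b). ■

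**Lemma 8** *If $\kappa_F(8d)>0$, there is a list of loss columns in $[0,1]^R$ with $D\ge d$ and $\varrho\le32d^2/\kappa_F(8d)$.*

**Proof:** The dual of the linear program (1) gives weights $\lambda_S\ge0$ with
$$\sum_S\lambda_S\mathbf 1_S\le\mathbf 1_{[R]},\qquad\sum_S\lambda_S(\beta(S)-8d)=\kappa_F(8d).$$
Keep only the sets with $\lambda_S>0$ and $\beta(S)>8d$. For these, $\sum\lambda_S\beta(S)\ge\kappa_F(8d)$.

Replace each $S$ by whichever of $S\cap E$ and $S\cap E^c$ has the larger $\beta$. This at most halves $\beta(S)$. Then keep only the side, $E$ or $E^c$, that contributes more to $\sum\lambda_S\beta(S)$, and rename it $E$. Lemma 7 applies with $W\ge\kappa_F(8d)/4$. ■

To compare these examples with a lower bound, define
$$\omega_F(d)=\inf\big\{\varrho(\hat F,L)\ :\ \hat F\text{ is a replication of }F,\ \ L\text{ has entries in }[0,1],\ \ D(\hat F,L)\ge d\big\}.$$
With complete feedback every game is learnable, so there is nothing to determine. Blind feedback is also simple.

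**Proposition 1** *If $F$ is blind, $R\ge2$ and $0<d\le1/2$, then $d/R\le\omega_F(d)\le2d/R$.*

**Proof:** The expected frequencies of a blind player's actions do not depend on the outcomes. Sum the regrets against the $R$ constant sequences and average over these frequencies. This gives an action $j$ with $\sum_y\mathrm{ex}(L_j,\mathbf 1_{\{y\}})\le R\varrho$. By convexity its excess is at most $R\varrho$ on all of $\Delta$. Lemma 5(a) with $x=L_j$ and $\delta=0$ gives $D\le R\varrho$.

For the upper bound take $L_j=2d\,\mathbf 1_{\{j\}}$ for $j\in[R]$. Uniform play shows that $\varrho\le2d/R$. Distinct columns differ by $2d$ in the seminorm, and each column has excess $2d$ at some outcome. So Lemma 5(b) excludes $D<d$. ■

## 5 The General Lower Bound

We now show that, for partial feedback, one of the two constructions is always essentially the best possible. Fix any game with losses in $[0,1]$. Our aim is to verify the hypothesis of Lemma 5(a), with errors that are small when $\tau$ is small.

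The difficulty is that Lemma 3 needs room to move along $n$, and a given distribution may have none. At the point $|n|$, however, there is always room. For each $n\in B$ fix a column $v_n$ that is optimal at $|n|$, and put
$$\psi(s)=\min\big\{28\sqrt{\tau/s},\ 8K\tau/s\big\}.$$

**Lemma 9** *Let $n\in B$, $0<s\le1$, $z\ge s|n|$ and $\|z\|_1\le1$. If $v$ is optimal at $z$, then $|n(v-v_n)|\le\psi(s)$.*

**Proof:** The left side is at most $1$, so we may assume that $\tau\le s$. Put $s_i=2^is$. Let $\lambda_0=0$ and $\lambda_i=\min\{1,s_i\}$ for $i\ge1$, and let $h$ be the first index with $\lambda_h=1$. The points
$$z_i=(1-\lambda_i)z+\lambda_i|n|$$
lead from $z_0=z$ to $z_h=|n|$. They have norm at most $1$ and satisfy $z_i\ge\max\{s,\lambda_i\}|n|$.

For $i<h$, both $z_i$ and $z_{i+1}$ are therefore at least $s_i|n|$, and $\|z_{i+1}-z_i\|_1\le2\lambda_{i+1}\le4s_i$. Choose optimal actions at these points, starting with $v$ and ending with $v_n$, and apply (3) to each step with $s_i$ in place of $s$. The claim follows from
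$$\sum_{i\ge0}8\sqrt{\tau/s_i}\le28\sqrt{\tau/s},\qquad\sum_{i\ge0}4K\tau/s_i=8K\tau/s .\qquad■$$

Next we need one distribution that leaves a little room in all directions at once. Let $k\ge1$ and $0\le\eta\le1$. We call $u\in\Delta$ a *$(k,\eta)$-envelope* if for every $n\in B$ there are $n'\in N$ and $e\ge0$ with
$$|n'|\le ku+e,\qquad\|e\|_1\le\eta,\qquad n'(L_i-L_j)=n(L_i-L_j)\ \text{ for all }i,j.\tag{4}$$
The last condition lets us exchange $n$ and $n'$ in any difference of slopes.

**Lemma 10**

*(a) For $0<\theta\le1/2$ there is a $(\max\{1,\kappa_F(\theta)\},\,2\theta)$-envelope.*

*(b) There is a $(K,0)$-envelope.*

**Proof:** (a) Let $w$ attain (1), put $k=\max\{1,\|w\|_1\}$, and choose $u\in\Delta$ with $ku\ge w$. Take $n'=n$ and let $e$ be the positive part of $|n|-w$. With $S_\pm=\{y:\pm n_y>w_y\}$,
$$\|e\|_1=\big(n(S_+)-w(S_+)\big)+\big(-n(S_-)-w(S_-)\big)\le2\theta,$$
because $|n(S)|\le\beta(S)\le w(S)+\theta$ for every $S$.

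(b) Let $Pn=(n(L_j-L_1))_{j\in[K]}$ and $r=\dim P(N)\le K$. If $r=0$, take $n'=0$ and any $u$. Otherwise choose $n_1,\dots,n_r\in B$ to maximize $|\det(Pn_1,\dots,Pn_r)|$, computed in a basis of $P(N)$. By Cramer's rule, every $n\in B$ has $Pn=\sum_ic_iPn_i$ with $|c_i|\le1$. Take $n'=\sum_ic_in_i$, and any $u\in\Delta$ with $Ku\ge\sum_i|n_i|$. ■

In the next two lemmas, $u$ is a $(k,\eta)$-envelope and $x$ is a column that is optimal at $u$. This is our reference column.

**Lemma 11** *For every $n\in B$ we have $|n(x-v_n)|\le66\sqrt{k\tau}+\eta$.*

**Proof:** Put $s=1/(3k)$. The claim is trivial if $\tau>s$, so let $\tau\le s$. Take $n'$ and $e$ from (4), and set
$$z_1=u/3+se,\qquad z_2=z_1+s|n|.$$
Both points have norm at most $1$ and are at least $s|n'|$. Let $v'$ be optimal at $z_1$ and $v''$ optimal at $z_2$.

Since $\mathrm{ex}(x,z_1)\le s\eta$, Lemma 2 in the direction $n'$ gives
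$$|n(x-v')|\le2\tau/s+\eta\le2\sqrt{\tau/s}+\eta.$$
Inequality (3) in the direction $n'$ gives $|n(v'-v'')|\le8\sqrt{\tau/s}$. Since $z_2\ge s|n|$, Lemma 9 gives $|n(v''-v_n)|\le28\sqrt{\tau/s}$. Add the three bounds and use $38\sqrt3<66$. ■

By Lemmas 9 and 11, adding a multiple of $|n|$ to a distribution makes its best reply agree approximately with $x$ in the direction $n$. But the addition changes the best reply, which may now disagree with $x$ in some other direction. A fixed point removes this circularity.

**Lemma 12** *For every $q\in\Delta$ and $0<\gamma\le1$ there is an action $j$ with $\mathrm{ex}(L_j,q)\le2\gamma$ and*
$$\|L_j-x\|_F\le\psi(\gamma/3)+66\sqrt{k\tau}+\frac{12k\tau}\gamma+3\eta .$$

**Proof:** For $n\in B$ put
$$z(n)=\tfrac13\big(q+\gamma u+\gamma|n|\big),$$
a vector of norm at most $1$. Let $C$ be the set of mixed actions. To $(n,v)\in B\times C$ assign the set
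$$\big\{\tilde n\in B:\ \tilde n(v-x)=\|v-x\|_F\big\}\ \times\ \big\{\tilde v\in C:\ \tilde v\text{ is optimal at }z(n)\big\}.$$
The domain $B\times C$ is non-empty, compact and convex. The values are non-empty and convex, and the graph is closed by continuity. By Kakutani's theorem [Kak41], such a correspondence has a fixed point $(n^*,v^*)$.

Thus $v^*$ is optimal at $z=z(n^*)\ge\frac\gamma3|n^*|$, and $n^*$ attains the seminorm of $v^*-x$. Lemmas 9 and 11 give
$$\|v^*-x\|_F=n^*(v^*-v_{n^*})+n^*(v_{n^*}-x)\le\psi(\gamma/3)+66\sqrt{k\tau}+\eta.\tag{5}$$

It remains to pass from $v^*$ to a single action. Let $L_j$ be any column that is optimal at $z$. It is also optimal at $3z$, and $\|3z-q\|_1\le2\gamma$. Hence $\mathrm{ex}(L_j,q)\le2\gamma$.

Put $s=\gamma/(3k)$. For any $n\in B$ take $n'$ and $e$ from (4). The point $z+se$ is at least $s|n'|$ and has norm at most $2$. Both $L_j$ and $v^*$ have excess at most $s\eta$ there. By Lemma 2,
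$$|n(L_j-v^*)|\le4\tau/s+2\eta=12k\tau/\gamma+2\eta .$$
Maximize over $n\in B$ and add (5). ■

**Theorem 1** *For every game with losses in $[0,1]$ and $D>0$, and for every $T\ge1$,*
$$\mathrm{Reg}_T\ \ge\ 10^{-6}\,\frac{D^2\,T}{\min\big\{K,\ \max\{\kappa_F(D/24),\,1/D\}\big\}} .$$

**Proof:** Consider a $(k,\eta)$-envelope with $\eta\le D/12$, and take $\gamma=D/8$. Lemmas 12 and 5(a) give
$$D\le\frac D4+\psi(D/24)+66\sqrt{k\tau}+\frac{96k\tau}D+\frac D4 .$$
Suppose that $\tau<10^{-6}D^2/k$. Then the third and fourth terms sum to less than $D/10$, so $\psi(D/24)>0.4\,D$. By the definition of $\psi$, this implies both
$$\tau>\frac{0.16\,D^3}{28^2\cdot24}>10^{-6}D^3\qquad\text{and}\qquad\tau>\frac{D^2}{480K}.$$
So in every case
$$\tau\ge10^{-6}\min\Big\{\frac{D^2}k,\ \max\Big\{D^3,\frac{D^2}K\Big\}\Big\}.$$
The envelope of Lemma 10(b) yields $\tau\ge10^{-6}D^2/K$. The envelope of Lemma 10(a), with $\theta=D/24$, yields $\tau\ge10^{-6}D^2/\max\{\kappa_F(D/24),1/D\}$. Lemma 1(a) finishes the proof. ■

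We can now determine $\omega_F$ for every partial feedback. Put
$$\Gamma_F(d)=\min\big\{d^3,\ d^2/\kappa_F(d)\big\},$$
where division by zero gives $+\infty$.

**Theorem 2** *For every partial feedback matrix $F$ and every $0<d\le1/256$,*
$$\Gamma_F(d/1000)\ \le\ \omega_F(d)\ \le\ \Gamma_F(100\,d).$$
*In particular, for each fixed partial $F$ we have $\omega_F(d)=\Theta(d^3)$ as $d\to0$.*

**Proof:** Replication does not change $\kappa_F$, and $\kappa_F$ is non-increasing. So if $D\ge d$, Theorem 1 gives
$$\varrho\ge10^{-6}\min\{d^3,\ d^2/\kappa_F(d/24)\}\ge\Gamma_F(d/1000).$$

For the upper bound, apply Lemma 6 with $m=\lfloor1/(256d)\rfloor\ge1/(512d)$. It gives $\omega_F(d)\le2^{19}d^3\le(100d)^3$. If $\kappa_F(100d)>0$, Lemma 8 also gives
$$\omega_F(d)\le32d^2/\kappa_F(8d)\le(100d)^2/\kappa_F(100d).$$
The last statement follows from (2). ■

**Theorem 3** *Let $K\ge2$, $R\ge3$ and $0<d\le1/256$, and put $Q=\min\{K,\max\{R,1/d\}\}$. The infimum of $\varrho$ over all $R\times K$ games with losses in $[0,1]$ and $D\ge d$ lies between $10^{-6}d^2/Q$ and $2^{19}d^2/Q$.*

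**Proof:** The lower bound follows from Theorem 1 and (2).

For the upper bound, let every action reveal only whether the outcome lies in $E=\{2,\dots,R\}$. This feedback is partial, and $\beta(\{y\})=1/2$ for $y\in E$. Apply Lemma 7 to $M=\min\{K,R\}-1$ of these singletons, each with weight $1$. This gives a game with
$$\varrho\le16d^2/M\le32d^2/\min\{K,R\}.$$
Apply Lemma 6 with $m=\min\{K-1,\lfloor1/(256d)\rfloor\}$. This gives a game with
$$\varrho\le2^{19}d^2/\min\{K,1/d\}.$$
Both games have $D\ge d$ and at most $K$ columns, which we repeat to obtain exactly $K$. Finally, $Q$ is the larger of $\min\{K,R\}$ and $\min\{K,1/d\}$. ■

We close this section by evaluating $\kappa_F$ in two cases. In both, $d\le1/256$ and the implied constants are absolute.

**Coarse thresholds.** Suppose that the available rates divide the bandwidth levels into at least two intervals, and that $R'\ge2$ levels share their interval with another level. Then $V$ consists of the vectors that are constant on each interval. We have $\beta(\{y\})=1/2$ for those $R'$ levels and $\beta(\{y\})=0$ for the others. The singleton constraints in (1), together with (2), give
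$$(\tfrac12-\theta)R'\le\kappa_F(\theta)\le R'/2.$$
Therefore $\omega_F(d)=\Theta(\min\{d^3,d^2/R'\})$. For arbitrary cost matrices, this answers the question in the introduction. Small regret implies that a small change of the costs suffices when $R'$ is bounded, but the implication is not uniform in $R'$.

**Parities.** A large hidden subspace need not destroy stability. Let the outcomes be $\{-1,1\}^m$ with $m\ge2$. For each set of at least two coordinates, let one action reveal their product. Then $N$ is the $m$-dimensional space of linear functions.

Under the uniform measure $\mu$, every $f\in N$ satisfies $\mathbf Ef^4\le3(\mathbf Ef^2)^2$. Hölder's inequality then gives $\mathbf Ef^2\le3(\mathbf E|f|)^2$. By Cauchy–Schwarz,
$$\beta(S)\le\sqrt{3\mu(S)}\le\theta+\mu(S)/\theta .$$
So $w=\mu/\theta$ is feasible in (1), and $\kappa_F(\theta)\le1/\theta$. Hence $\omega_F(d)=\Theta(d^3)$, uniformly in $m$.

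## 6 Conclusion and Open Problems

We have found, up to absolute constants, the best linear lower bound that can be deduced from a game's distance to learnability, for distances up to $1/256$. Theorem 3 does this for given numbers of actions and outcomes. Theorem 2 and Proposition 1 do it for a given feedback whose columns may be replicated.

Theorem 2 also characterizes uniform stability. A family of partial feedback matrices has $\inf_F\omega_F(d)>0$ for all small $d$ exactly when $\sup_F\kappa_F(\theta)<\infty$ for all $\theta>0$. Moreover, Theorem 1 uses only two indistinguishable distributions, so the adversary of [PS00] already attains the order of these worst-case bounds.

It remains open to find the sharp bound when both the feedback and the number of actions are prescribed. Theorem 1 applies in that setting, but the packing in Lemma 8 may need more actions than are allowed. We have also made no attempt to optimize the numerical constants.

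## References

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

[BFP+14] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and Cs. Szepesvári. Partial monitoring – classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4):967–997, 2014.

[CBLS06] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 31(3):562–580, 2006.

[Kak41] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8:457–459, 1941.

[KP62] M. I. Kadec and A. Pełczyński. Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Mathematica*, 21:161–176, 1962.

[Lat22] T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.

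[LS10] M. Langberg and L. J. Schulman. Universal $\varepsilon$-approximators for integrals. In *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms*, 2010.

[LS19] T. Lattimore and Cs. Szepesvári. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. In *Algorithmic Learning Theory*, PMLR 98:529–556, 2019.

[MPS13] S. Mannor, V. Perchet, and G. Stoltz. A primal condition for approachability with partial monitoring. arXiv:1305.5399, 2013.

[Per11] V. Perchet. Approachability of convex sets in games with partial monitoring. *Journal of Optimization Theory and Applications*, 149(3):665–677, 2011.

[PS00] A. Piccolboni and C. Schindelhauer. Discrete prediction games with arbitrary feedback and loss. Technical Report SIIM-TR-A-00-18, Medizinische Universität zu Lübeck, 2000, revised 2001.

[Rus99] A. Rustichini. Minimizing regret: the general case. *Games and Economic Behavior*, 29:224–243, 1999.
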